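\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tO}{\widetilde O}
\newcommand{\xs}{x^\star}
\DeclareMathOperator{\tr}{tr}

\title{Acceleration, No-Harm and Handover:\\ the Optimal Trade-off in Bayesian Optimisation with Human Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian optimiser that consults an expert should converge faster when the expert is right (acceleration), lose little when the expert is wrong (no-harm), and ask few questions (handover). Xu, Adachi, Jones and Osborne proved the last two guarantees and suggested that acceleration may be incompatible with no-harm. We determine the trade-off among all three. (1) Binary labels: for Mat\'ern kernels we find the optimal regret, up to logarithms, as a function of the number of labels, the expert's accuracy, the shape of the optimum and the regret tolerated under adversarial advice. Whenever the objective grows polynomially around its minimiser, a sublinear number of labels gives a polynomial speed-up over every expert-free algorithm, while adversarial labels leave the minimax rate intact. Without a growth condition this is impossible for cumulative regret, yet for simple regret labels can remove the dimension from the exponent at no cost in robustness. (2) Arbitrary feedback: for every kernel and every form of advice, the optimal regret with an untrusted expert is the optimal regret with a trusted one plus an explicit audit cost, up to logarithms and a constant factor in the norm bound. The audit cost depends on the objective and not on the expert.
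\end{abstract}

\section{Introduction}
In experimental science, Bayesian optimisation (BO) is usually run by people who already have opinions about where the optimum lies. Many methods let them intervene through priors, corrections, comparisons or labels \cite{pibo,av,muse,looping,haltia,hapbo}. These opinions can be wrong, so the optimiser has to use them without depending on them.

Xu, Adachi, Jones and Osborne \cite{xu} gave this problem a precise form. Their expert answers accept/reject questions. Their algorithm keeps the regret bound of GP-UCB \cite{srinivas} whatever the answers are (\emph{no-harm}) and asks a sublinear number of questions (\emph{handover}). The reason for consulting an expert, however, is \emph{acceleration}, which they demonstrate for that algorithm only empirically. They argue that acceleration and robustness may not be provable together, and that an order-wise improvement needs unrealistic assumptions. This leaves two questions. \textbf{(a) The value of untrusted advice:} can an expert who might be adversarial improve the rate of convergence, and by how much? \textbf{(b) The effort required:} how many answers does a given improvement take?

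\textbf{Contributions.} We answer both questions with matching upper and lower bounds.
\begin{enumerate}
\item \textbf{The three-way trade-off.} Take the labelling model of \cite{xu} with Mat\'ern kernels, $T$ evaluations and $Q$ labels, and require regret at most $R$ under every expert. We show that the optimal regret under a helpful expert is, up to logarithms,
\[
(T/R)^{1+\beta}+T\eta .
\]
Here $\beta$ measures the flatness of the optimum, and $\eta$ is an explicit function of $T$, $Q$ and the expert's accuracy (Thm.~\ref{thm:main}). For every finite growth exponent, polynomial acceleration, minimax no-harm and handover hold simultaneously.
\item \textbf{Simple regret.} No-harm is free for simple regret, and labels help even on the hardest objectives. For Mat\'ern-$5/2$ kernels, $T^{2/3}$ labels improve the optimal rate from $T^{-5/(10+2d)}$ to $T^{-1/2}$ in every dimension $d$.
\item \textbf{Any kernel and any feedback.} One procedure makes an arbitrary collaborative method robust, without asking further questions, at an additive price that we call the audit cost (Thm.~\ref{thm:upper}). No expert can avoid this price (Thm.~\ref{thm:lower}). The analysis of an untrusted expert therefore reduces to that of a trusted one (Cor.~\ref{cor:sep}).
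\end{enumerate}

\section{Problem Statement}
We minimise a function $f$ over a non-empty compact set $\X\subset\mathbb R^d$ using $T$ evaluations. Let $\xs$ be a fixed minimiser, let $\Delta_f=f-f(\xs)$ be the gap function, and let
\[
R_T(f)=\E\sum_{t=1}^T\Delta_f(x_t)
\]
be the cumulative regret. The simple regret is $\E\,\Delta_f(\hat x)$ for a point $\hat x$ recommended at the end.

\begin{assump}\label{as:f}
The kernel $k$ is continuous with $k(x,x)\le1$, and $\|\cdot\|_k$ is the norm of its reproducing kernel Hilbert space (RKHS). Put $\|f\|=\min\{\|\theta\|_k: f-\theta\text{ is constant}\}$. The objective lies in $\F_B=\{f:\|f\|\le B\}$, where $B$ is known. An evaluation at $x_t$ returns $f(x_t)$ plus independent $N(0,1)$ noise.
\end{assump}
Thus $\F_B$ is the usual RKHS ball with an unknown additive constant, which does not affect regret.

\textbf{General experts.} An \emph{expert} is any rule, possibly randomised, for answering the algorithm's questions from the history it is shown. The rule may have been chosen with full knowledge of $f$. Once it is fixed, the algorithm and the expert together form an ordinary bandit \emph{policy}, which can be run on any objective. An algorithm is \emph{$R$-robust} on a class if $R_T(f)\le R$ for every $f$ in the class and every expert. The no-harm guarantee of \cite{xu} is of this kind, with $R$ of order $\gamma_T\sqrt T$, where $\gamma_T$ is the maximum information gain.

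\textbf{Labelling experts.} For explicit rates we specialise the model of \cite{xu}.
\begin{assump}\label{as:g}
$\X=[-1,1]^d$, and $k$ and $k_g$ are Mat\'ern kernels of smoothness $\nu>0$ and $\mu>2$. A question is a point $x$. An expert with belief function $g$ rejects it with probability $S(g(x))$, independently of the past, where $S(t)=1/(1+e^{-t})$. At most $Q\ge1$ labels may be requested, and $Q$ is bounded by a fixed power of $T$.
\end{assump}

\begin{definition}[\textbf{Helpful pair}]\label{def:help}
Fix $\alpha\in[2,\infty]$, $\zeta\in[0,1]$ and a sufficiently small constant $a>0$. The class $\G_\alpha$ consists of all $f\in\F_B$ with a minimiser $\xs\in[-\frac12,\frac12]^d$ such that $\Delta_f(x)\ge a|x-\xs|^\alpha$ on $\X$. For $\alpha=\infty$ the inequality is dropped. A pair $(f,g)$ is \emph{helpful} if $f\in\G_\alpha$, $\|g\|_{k_g}\le B_g$, and some $x^g\in[-\frac12,\frac12]^d$ satisfies
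\[
|x^g-\xs|\le\zeta,\qquad g(x)-g(x^g)\ge a|x-x^g|^2\quad\text{for all }x\in\X .
\]
\end{definition}
A helpful expert has a favourite point near the optimum, reveals it only through noisy labels, and may be wrong about everything else. Up to the values of the constants, this includes the synthetic expert of \cite[Example 2.2]{xu} with positive accuracy, when $\alpha=2$ and $\nu=\mu$. Smallness of $a$ is used only in lower bounds, to ensure that the classes are rich enough.

\textbf{Notation.} We take $\gamma_T$ to be the maximum information gain of the kernel $k+1$ at unit noise. It exceeds that of $k$ by at most $\frac12\log(1+T)$. We write $\|v\|_A^2=\langle v,Av\rangle$ and $\nu\wedge2=\min\{\nu,2\}$. For a measure $n$, we write $n(w)=\int w\,dn$ and $|n|=n(1)$. The symbol $\tO$ hides powers of $\log T$. Under Assumption~\ref{as:g}, constants may depend on $d,k,k_g,\alpha,a,B,B_g$, but not on $T,R,Q,\zeta$.

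\section{Confidence Sets for the Objective and the Expert}
\subsection{The Objective $f$: Designs and the Audit Cost}
\textbf{Definitions.} A \emph{design} is a finite Borel measure $n$ on $\X$. For an anchor $z\in\X$ and a radius $b>0$, let
\[
\psi^z_x=k(x,\cdot)-k(z,\cdot),\qquad \Psi_z(n)=\int\psi_y^z\otimes\psi_y^z\,n(dy),\qquad A^b_{n,z}=b^{-2}I+\Psi_z(n).
\]
The posterior standard deviation of $f(x)-f(z)$ is
\begin{equation}\label{eq:sigma}
\sigma^b_{n,z}(x)=\|\psi^z_x\|_{(A^b_{n,z})^{-1}}=\sup\big\{|h(x)|:\ h(z)=0,\ \|h\|^2/b^2+n(h^2)\le1\big\}.
\end{equation}
The second equality is Cauchy--Schwarz for $h(x)=\langle\theta,\psi_x^z\rangle$. Directly from the definition,
\begin{equation}\label{eq:scale}
\sigma^b_{\lambda^2n,z}=\lambda^{-1}\sigma^{\lambda b}_{n,z}\qquad(\lambda>0).
\end{equation}
We use the robust inverse propensity estimator of Camilleri, Katz-Samuels and Jamieson \cite{rips}, applied to differences.

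\begin{lemma}[\textbf{Confidence interval}]\label{lem:est}
Fix $n$, $z$ and an odd integer $J$. Draw $J\lceil(16B^2+8)|n|\rceil$ points independently from $n/|n|$, and pair an evaluation at each with a new evaluation at $z$. There is an estimator $\hat f$ such that, for each $f\in\F_B$ and each $x\in\X$,
\[
\Prob\big(|\hat f(x)-f(x)+f(z)|>2\sigma^B_{n,z}(x)\big)\le e^{-J/8}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:est}. To rule out a point that beats $\xs$ by more than $\epsilon$, its value must be known to within about $\Delta_f(x)+\epsilon$. The \emph{audit cost} is the least cost of a design that does this everywhere:
\begin{equation}\label{eq:C}
C^b_\epsilon(f)=\min\big\{n(\Delta_f+\epsilon):\ \sigma^b_{n,\xs}(x)\le\Delta_f(x)+\epsilon\text{ for all }x\in\X\big\}.
\end{equation}
Large masses on a fine net are feasible, and the minimum is attained by weak compactness.

\begin{lemma}[\textbf{Properties of the audit cost}]\label{lem:prop}
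Let $w=\Delta_f+\epsilon$.
\begin{enumerate}
\item[(i)] Suppose $w/2\le\hat w\le2w$, $\hat w(z)=\epsilon$ and $\lambda\ge1$. Then some design $n$ has $\sigma^b_{n,z}\le\hat w/\lambda$ and $n(\hat w)\le288\lambda^2C_\epsilon^{6\lambda b}(f)$.
\item[(ii)] $C^b_u(f)\le8C^{2b}_\epsilon(f)$ for all $u\ge\epsilon$.
\item[(iii)] $\inf_{u>0}\{Tu+C^b_u(f)\}\le8\sqrt{(2b^2+1)T\gamma_T}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\textbf{Mat\'ern audit cost}]\label{lem:matern}
Let $k$ be Mat\'ern with smoothness $\nu>0$, let $\X\subset[-1,1]^d$ be compact, and let $f\in\F_B$ and $\epsilon\le B$. Let $\N_u$ be the least number of balls of radius $u^{1/\nu}$ that cover $\{\Delta_f\le u\}$, and put $Z_\epsilon=\sup_{\epsilon\le u\le4B}\N_u/u$. For constants $c,c'>0$ depending only on $d,k,b,B$,
\[
cZ_\epsilon-1/\epsilon\ \le\ C^b_\epsilon(f)\ \le\ c'Z_\epsilon\log(4B/\epsilon).
\]
\end{lemma}
These two lemmas are proved in Appendices~\ref{app:prop} and~\ref{app:matern}.

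\subsection{The Expert Function $g$: a Confidence Ball}
Only the minimiser of $g$ needs to be learned. The resolution available from $Q$ labels is
\begin{equation}\label{eq:r}
r=\max\big\{\zeta,\ Q^{-(\mu-1)/(2\mu)}\big\}.
\end{equation}

\begin{lemma}[\textbf{What $Q$ labels reveal}]\label{lem:label}
Let Assumption~\ref{as:g} hold and let $T$ be large.
\begin{enumerate}
\item[(i)] A procedure using at most $Q$ labels and no evaluations returns a point $\hat x$ such that, for every helpful pair, $|\hat x-\xs|\le\bar r=O(r\log T)$ with probability at least $1-1/T$.
\item[(ii)] There are a constant $c_0\in(0,\frac12]$ and beliefs $g_y$, indexed by $|y|\le c_0r$, with $Q\|g_y-g_{y'}\|_\infty^2\le\frac12$ for all $y,y'$. The pair $(f,g_y)$ is helpful whenever $f\in\G_\alpha$ has $\xs=y$.
\end{enumerate}
\end{lemma}
The exponent in \eqref{eq:r} is that of Polyak and Tsybakov \cite{pt}, and the procedure is a multi-stage local polynomial fit as in \cite{bgz}. Appendix~\ref{app:matern} gives the proof.

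\section{Algorithm and Theoretical Guarantees}
\subsection{Auditing an Adviser}
\textbf{Algorithm.} Alg.~\ref{alg} takes a tolerance $\epsilon\in(0,B]$ and an \emph{adviser} $\pi$. The adviser is any collaborative method together with its expert, and it is shown only its own evaluations. The algorithm first estimates $\Delta_f+\epsilon$ everywhere, to within a constant factor. It then follows the adviser and uses this estimate to keep account of the adviser's regret. The adviser is dismissed if the account exceeds $4T\epsilon$.

Let $\X_0\subset\X$ be a finite net of radius $\epsilon/(36B)$ for the distance $\|k(x,\cdot)-k(x',\cdot)\|_k$, and let $[x]$ be a net point nearest to $x$. Put $L=\log(4T|\X_0|B/\epsilon)$, and let $J$ be the least odd integer that is at least $8L$. For H\"older continuous kernels and $\epsilon\ge1/T$, we have $L=O(d\log T)$.

\begin{algorithm}[ht]
\caption{Audit, then trust. The run ends after $T$ evaluations.}\label{alg}
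\begin{algorithmic}[1]
\State Set $\ell=0$, $\epsilon_0=2B$ and $\hat w_0\equiv\epsilon_0$, and pick any $z_0\in\X$.
\While{$\epsilon_\ell>\epsilon$}\Comment{Audit}
\State Choose a design $n_\ell$ with $\sigma^B_{n_\ell,z_\ell}\le\hat w_\ell/64$ and with $n_\ell(\hat w_\ell)$ at most twice its infimum.
\If{$n_\ell(\hat w_\ell)>T\epsilon_\ell$} evaluate $z_\ell$ in all remaining rounds.\label{line:commit}
\EndIf
\State Apply Lemma~\ref{lem:est} to $(n_\ell,z_\ell,J)$. Let $\hat f_\ell(x)$ be $\hat f([x])$ rounded to a multiple of $\epsilon/36$.
\State Set $\epsilon_{\ell+1}=\epsilon_\ell/2$, $z_{\ell+1}\in\arg\min\hat f_\ell$ and $\hat w_{\ell+1}=\hat f_\ell-\min\hat f_\ell+\epsilon_{\ell+1}$. Increase $\ell$ by one.
\EndWhile
\State Start $\pi$. Evaluate its $i$-th proposal $x^\pi_i$ as long as $\sum_{j\le i}\hat w_\ell(x_j^\pi)\le4T\epsilon$.\Comment{Acceleration}
\State Evaluate $z_\ell$ in all remaining rounds.\Comment{No-harm}
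\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees for Any Kernel and Any Feedback}
\begin{theorem}[\textbf{The audit cost suffices}]\label{thm:upper}
Under Assumption~\ref{as:f}, let $R_T^\pi(f)$ be the regret of the adviser when it is run alone. For every $f\in\F_B$, Alg.~\ref{alg} satisfies
\[
R_T(f)\le\min\{2R^\pi_T(f),\,9T\epsilon\}+c_BL^2(1+\Pi),
\]
where $c_B$ depends only on $B$, and
\[
\Pi=\min\Big\{C_\epsilon^{768B}(f),\ \inf_{u>0}\big(Tu+C_u^{768B}(f)\big)\Big\}=O(\sqrt{T\gamma_T}).
\]
It asks no questions other than those asked by $\pi$.
\end{theorem}
See Appendix~\ref{app:upper} for the proof. We call the choice $\epsilon=\min\{B,1/T\}$, with an adviser that asks nothing, the \emph{expert-free version}.

\begin{theorem}[\textbf{The audit cost is necessary}]\label{thm:lower}
Under Assumption~\ref{as:f}, let $f\in\F_B$, $b,\epsilon>0$ and $\kappa\in(0,\frac14]$. There is an objective $\tilde f$ with
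\[
\|\tilde f-f\|\le\kappa b,\qquad|\Delta_{\tilde f}-\Delta_f|\le2\kappa(\Delta_f+\epsilon),
\]
such that every algorithm that is $T\epsilon$-robust on $\{\tilde f+h:\|h\|\le66b\}$ has, with every expert,
\[
R_T(\tilde f)\ge\frac{\kappa}{2\cdot132^3}\,C^b_\epsilon(f).
\]
\end{theorem}
See Appendix~\ref{app:lower} for the proof. A change of measure shows that a robust algorithm must carry out some audit. The difficulty is that this audit might be free, because \eqref{eq:C} charges at least $\epsilon$ per evaluation and regret does not. For constant $f$, for example, all regret is zero, so a perturbation is needed. We tilt $f$ along a posterior covariance function so that every informative near-optimal point acquires a gap. We then exchange the algorithm's near-optimal evaluations for a design whose cost is controlled by its regret.

The two theorems combine as follows. Let $U_\epsilon(f)$ be the set of $f'\in\F_B$ with $|\Delta_{f'}-\Delta_f|\le(\Delta_f+\epsilon)/2$, and let $K=4608$.

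\begin{corollary}[\textbf{Separation}]\label{cor:sep}
Let $\epsilon=R/T\le B$ and $\G\subset\F_{B/2}$. Let $\mathcal P$ be any set of objective--expert pairs whose objectives make up $\bigcup_{f\in\G}U_\epsilon(f)$. Consider algorithms that ask at most $Q$ questions. Let $V$ be their minimax regret on $\mathcal P$ without any robustness requirement, and put $C=\sup_{f\in\G}C_\epsilon^{KB}(f)$.
\begin{enumerate}
\item[(i)] Some such algorithm is $O(R+L^2\sqrt{T\gamma_T})$-robust on $\F_B$ and has regret at most $2V+O(L^2(1+C))$ on $\mathcal P$.
\item[(ii)] Every such algorithm that is $R$-robust on $\F_{67KB}$ has worst-case regret at least $V/2+cC$ on $\mathcal P$, for a universal constant $c>0$.
\end{enumerate}
\end{corollary}

\subsection{The Optimal Trade-off with Binary Labels}
Let $R^\star=T^{(\nu+d)/(2\nu+d)}$, the minimax rate on $\F_B$ \cite{scarlett,ma}. With $r$ as in \eqref{eq:r}, define
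\begin{equation}\label{eq:eta}
\beta=d\Big(\frac1\nu-\frac1\alpha\Big)_+,\qquad
\eta=\min\Big\{T^{-\frac1{2+\beta}},\ \ T^{-\frac12}+\Big(\frac{r^d}{T}\Big)^{\frac{\nu}{2\nu+d}},\ \ r^{\nu\wedge2}\Big\}.
\end{equation}
The three terms of $\eta$ correspond to ignoring the expert, searching the expert's confidence ball, and evaluating the centre of that ball.

\begin{theorem}[\textbf{Acceleration, no-harm and handover}]\label{thm:main}
Let Assumptions~\ref{as:f} and~\ref{as:g} hold, let $T$ be large, and let $T^{(1+\beta)/(2+\beta)}\le R\le cT$ for a small constant $c>0$. All algorithms below ask at most $Q$ labels.
\begin{enumerate}
\item[(a)] One algorithm, which does not depend on $\alpha$, is $\tO(R)$-robust on $\G_\alpha$ and $\tO(R+R^\star)$-robust on $\F_B$, and on every helpful pair it has
\[
R_T(f)=\tO\big((T/R)^{1+\beta}+T\eta\big).
\]
\item[(b)] Every algorithm that is $R$-robust on $\G_\alpha$ has, on some helpful pair,
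\[
R_T(f)=\Omega\big((T/R)^{1+\beta}+T\eta\big).
\]
The bound $\Omega(T\eta)$ holds without robustness.
\item[(c)] Suppose $\alpha>\nu$ and $r\ge T^{-1/(2\nu)}$. The minimax simple regret on helpful pairs is $\widetilde\Theta(\eta)$. It is attained by an algorithm that, with any expert, has simple regret $\tO(T^{-1/(2+\beta)})$ on $\G_\alpha$ and $\tO(R^\star/T)$ on $\F_B$.
\end{enumerate}
\end{theorem}
See Appendix~\ref{app:main} for the proof. Taking $Q=1$ shows that the best expert-free regret on $\G_\alpha$ is $\widetilde\Theta(T^{(1+\beta)/(2+\beta)})$. Table~\ref{tab} compares this with what labels achieve. Both label thresholds in the table are $o(T)$, since $\mu>2$. Hence, for every finite $\alpha$, the three guarantees hold together.

\begin{table}[ht]
\centering
\caption{Optimal cumulative regret on $\G_\alpha$ for $\zeta=0$ under minimax no-harm, $R=\tO(R^\star)$. Logarithms are omitted.}\label{tab}
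\begin{tabular}{lccc}
\toprule
 & $\alpha\le\nu$ & $\nu<\alpha<\infty$ & $\alpha=\infty$\\
\midrule
Without labels & $T^{1/2}$ & $T^{\frac{1+\beta}{2+\beta}}$ & $R^\star$\\
With enough labels & $T^{\frac{\nu}{2\nu+d}}$ & $T^{\frac{\nu(1+\beta)}{2\nu+d}}$ & $R^\star$\\
Labels at which acceleration begins & $T^{\frac{\mu}{2(\mu-1)}}$ & $T^{\frac{2\mu}{(\mu-1)\alpha(2+\beta)}}$ & never\\
\bottomrule
\end{tabular}
\end{table}

For example, take $d=3$, $\nu=3/2$, $\mu=5/2$ and $\alpha=4$. No expert-free algorithm beats $T^{9/13}$. With $T^{5/6}$ helpful labels, our algorithm has regret $\tO(T^{9/16})$ and keeps the minimax rate $\tO(T^{3/4})$ against every expert. Further labels cannot improve the exponent $9/16$. For simple regret, $\zeta=0$ and $Q=T^{\mu/(\nu(\mu-1))}$ give $\eta\asymp T^{-1/2}$ in (c), even for $\alpha=\infty$.

\subsection{Related Works}
\textbf{Collaborative BO.} No-harm guarantees are proved in \cite{pibo,looping,xu}. The improved bounds in \cite{av,muse} and for the second algorithm of \cite{xu} assume that the expert is good. Recent methods learn the expert's reliability \cite{haltia} or use priors stated in natural language \cite{hapbo}. To our knowledge, the joint trade-off among acceleration, robustness and the number of labels has not been determined before.

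\textbf{Bandits with hints.} Lattimore \cite{pareto} found the price of favouring some arms of a finite bandit. Related frontiers are known for unknown smoothness \cite{hadiji}, for linear bandits with a hint \cite{hints}, and for best-arm identification with advice \cite{bai}. In Cor.~\ref{cor:sep} the advice is interactive and of arbitrary form, and the price is specific to the objective.

\textbf{Instance-dependent bounds.} For Mat\'ern kernels, Shekhar and Javidi \cite{sj} bound from below the regret, on a given objective, of any algorithm with a given worst-case exponent. The lower bound $(T/R)^{1+\beta}$ is essentially theirs. We rederive it at a finite horizon, with alternatives inside $\G_\alpha$. Their upper bound uses smoothness $\min\{1,\nu\}$ and is in general larger. Thm.~\ref{thm:main} shows that the lower bound is attained for every $\nu$ with the help of labels, and finds how many are needed. Level sets also govern the local minimax rates of \cite{wang}.

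\textbf{Experimental design.} The program \eqref{eq:C} is a finite-horizon relative of those in \cite{gl,endopt}, and our phases follow the gap-weighted designs of Wagenmaker, Katz-Samuels and Jamieson \cite{wkj}. Ma and Scarlett \cite{ma} prove the worst-case lower bound $\Omega(\sqrt{T\gamma_T/\log T})$ for general kernels. Their hard functions are also posterior covariance functions. Thm.~\ref{thm:lower} applies around every objective and at every level of robustness.

\section{Discussion}
\textbf{When acceleration is impossible.} The doubt raised in \cite{xu} is justified when harm and help are measured by cumulative regret on the same class. Indeed, at $R=T^{(1+\beta)/(2+\beta)}$ the term $(T/R)^{1+\beta}$ equals $R$. Acceleration becomes possible when robustness is required at the rate of a larger class, which is the kind of guarantee proved in \cite{xu}.

\textbf{Other forms of feedback.} Comparisons, priors, experts who learn, several experts and language models are all covered by Cor.~\ref{cor:sep}. They change the trusted regret $V$ and leave the audit cost unchanged.

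\textbf{Limitations.} For general kernels, the bounds match only up to the factor $L^2$, which grows with $d$, and a universal factor in the norm bound. Thm.~\ref{thm:main} has no slack in the norm bound, but its constants depend on $d$. Its adviser uses $a$, $B_g$ and $\zeta$; wrong values can cost acceleration, but not robustness. Our constants are large, and we make no claim about running time or empirical performance.

\section{Conclusion}
An untrusted expert can improve the rate of BO while answering a vanishing number of questions per evaluation. The optimal regret has two parts: the regret that would remain if the expert were trusted, and the cost of checking that nothing better has been overlooked. Labels reduce the first part and cannot reduce the second. A practical algorithm that approaches this trade-off is a natural next step.

\begin{thebibliography}{99}\small
\bibitem{looping} M. Adachi et al. Looping in the human: Collaborative and explainable Bayesian optimization. \emph{AISTATS}, 2024.
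\bibitem{av} A. K. AV, S. Rana, A. Shilton and S. Venkatesh. Human-AI collaborative Bayesian optimisation. \emph{NeurIPS}, 2022.
\bibitem{bgz} E. Belitser, S. Ghosal and H. van Zanten. Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. \emph{Annals of Statistics}, 40(6), 2012.
\bibitem{rips} R. Camilleri, J. Katz-Samuels and K. Jamieson. High-dimensional experimental design and kernel bandits. \emph{ICML}, 2021.
\bibitem{hints} A. Cutkosky, C. Dann, A. Das and Q. Zhang. Leveraging initial hints for free in stochastic linear bandits. \emph{ALT}, 2022.
\bibitem{hapbo} J.-S. Giroux, R. Guay Hottin and M. Bonizzato. HapBO: Harnessed $\alpha$-$\pi$ Bayesian optimization via expert natural language priors. arXiv:2611.25100, 2026.
\bibitem{gl} T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM Journal on Control and Optimization}, 35(3), 1997.
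\bibitem{muse} S. Gupta et al. BO-Muse: A human expert and AI teaming framework for accelerated experimental design. arXiv:2303.01684, 2023.
\bibitem{hadiji} H. Hadiji. Polynomial cost of adaptation for $\mathcal X$-armed bandits. \emph{NeurIPS}, 2019.
\bibitem{haltia} A. Haltia, V. Hyv\"onen and S. Kaski. Elicitation-augmented Bayesian optimization. arXiv:2605.12079, 2026.
\bibitem{pibo} C. Hvarfner et al. $\pi$BO: Augmenting acquisition functions with user beliefs for Bayesian optimization. \emph{ICLR}, 2022.
\bibitem{kw} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12, 1960.
\bibitem{pareto} T. Lattimore. The Pareto regret frontier for bandits. \emph{NeurIPS}, 2015.
\bibitem{endopt} T. Lattimore and C. Szepesv\'ari. The end of optimism? An asymptotic analysis of finite-armed linear bandits. \emph{AISTATS}, 2017.
\bibitem{ma} C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
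\bibitem{pt} B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Problems of Information Transmission}, 26(2), 1990.
\bibitem{scarlett} J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. \emph{COLT}, 2017.
\bibitem{shamir} O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. \emph{COLT}, 2013.
\bibitem{sj} S. Shekhar and T. Javidi. Instance-dependent regret analysis of kernelized bandits. \emph{ICML}, 2022.
\bibitem{srinivas} N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. \emph{ICML}, 2010.
\bibitem{wkj} A. Wagenmaker, J. Katz-Samuels and K. Jamieson. Experimental design for regret minimization in linear bandits. \emph{AISTATS}, 2021.
\bibitem{wang} Y. Wang, S. Balakrishnan and A. Singh. Optimization of smooth functions with noisy observations: Local minimax rates. \emph{IEEE Transactions on Information Theory}, 65(11), 2019.
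\bibitem{wendland} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\bibitem{xu} W. Xu, M. Adachi, C. N. Jones and M. A. Osborne. Principled Bayesian optimisation in collaboration with human experts. arXiv:2410.10452, 2024.
\bibitem{bai} What does it cost to trust a prediction? An efficient frontier for best-arm identification with advice. arXiv:2612.46213.
\end{thebibliography}

\appendix
\section{Proof of Lem.~\ref{lem:est}}\label{app:est}
Write $A=A^B_{n,z}$, $\psi=\psi^z$ and $\sigma=\sigma^B_{n,z}$. We have $f(x)-f(z)=\langle\theta,\psi_x\rangle$ with $\|\theta\|_k\le B$. If $n=0$, take $\hat f=0$, whose error is at most $B\|\psi_x\|_k=\sigma(x)$.

Otherwise split the sample into $J$ blocks of size $s=\lceil(16B^2+8)|n|\rceil$. Let $Y_i$ be the observed difference between the sampled point $X_i$ and $z$, so that $\E[Y_i^2\mid X_i]\le4B^2+2$. Each block gives the estimate
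\[
\frac{|n|}{s}\sum_i\langle\psi_x,A^{-1}\psi_{X_i}\rangle Y_i .
\]
Its mean is $\langle\psi_x,\theta\rangle-B^{-2}\langle\psi_x,A^{-1}\theta\rangle$. Since $A^{-1}\preceq B^2I$, the bias is at most $\sigma(x)$. Since $\Psi_z(n)\preceq A$, the variance is at most $|n|(4B^2+2)\sigma(x)^2/s\le\sigma(x)^2/4$. By Chebyshev's inequality, a block errs by more than $2\sigma(x)$ with probability at most $1/4$. Take $\hat f(x)$ to be the median of the blocks and apply Hoeffding's inequality. \qed

\section{Proof of Lem.~\ref{lem:prop}}\label{app:prop}
Here and in Appendix~\ref{app:lower}, $\psi_x=\psi_x^{\xs}$ and $\Psi=\Psi_{\xs}$. The next lemma replaces any part of a design by direct sampling, at a cost proportional to the effective dimension of that part. The proof adapts the Kiefer--Wolfowitz argument \cite{kw}.

\begin{lemma}[\textbf{Replacement}]\label{lem:replace}
Let $w>0$ be continuous, let $A\succeq b^{-2}I$ be bounded, and let $M\succeq0$ be trace class. Suppose $\|\psi_x\|_{(A+M)^{-1}}\le w(x)/2$ for all $x$. Then some design $q$ satisfies
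\[
\|\psi_x\|_{(A+\Psi(q))^{-1}}\le w(x)\ \text{ for all }x,\qquad q(w)\le\frac{4\tr\big(M(A+M)^{-1}\big)}{\min w}.
\]
\end{lemma}
\begin{proof}
Put $v_x=2\psi_x/w(x)$. After a change of variables by $(A+M)^{-1/2}$, we may assume that $A+M=I$ and $\|v_x\|\le1$. The trace in the statement becomes $\tr M$.

For a design $p$, let $P=\int v_x\otimes v_x\,dp$ and $G=A+P$. Consider $\log\det G-4|p|$, where the determinant is a Fredholm determinant. This function is weakly continuous and is at most $\tr P-4|p|\le-3|p|$, so it has a maximiser $p$. Differentiating along $\delta_x$ and along $\pm p$ gives
\[
\|v_x\|^2_{G^{-1}}\le4\ \text{ for all }x,\qquad\tr(G^{-1}P)=4|p|.
\]
Let $\Gamma$ be the projection onto the eigenspaces of $M$ with eigenvalues above $1/2$. Its rank is at most $2\tr M$, and $G+\Gamma\succeq I/2$. The operator $P^{1/2}\big(G^{-1}-(G+\Gamma)^{-1}\big)P^{1/2}$ has rank at most $2\tr M$ and lies between $0$ and $I$. Hence
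\[
4|p|\le2\tr M+\tr\big((G+\Gamma)^{-1}P\big)\le2\tr M+2|p|,
\]
so $|p|\le\tr M$. Take $dq=4w^{-2}dp$.
\end{proof}

\textbf{Part (i).} Let $n_0$ attain $C_\epsilon^{6\lambda b}(f)$ and put $n_1=36\lambda^2n_0$. By \eqref{eq:scale}, $\sigma^b_{n_1,\xs}\le w/(6\lambda)$. Take $n=2n_1+2|n_1|\delta_{\xs}$. Suppose $h$ is admissible in \eqref{eq:sigma} for $(n,z)$. Then $\bar h=h-h(\xs)$ is admissible for $(n_1,\xs)$, because $n_1(\bar h^2)\le n(h^2)$. Since $w(z)\le2\epsilon$,
\[
|h(x)|\le|\bar h(x)|+|\bar h(z)|\le\frac{w(x)+2\epsilon}{6\lambda}\le\frac{\hat w(x)}{\lambda}.
\]
Finally, $n(\hat w)\le2n(w)\le8n_1(w)$.

\textbf{Part (ii).} Let $n$ be four times a design attaining $C_\epsilon^{2b}(f)$, so that $\sigma^b_{n,\xs}\le w/2$. Put $E=\{w\le u\}$ and $w'=\Delta_f+u$. Apply Lemma~\ref{lem:replace} to $w'$ with $A=b^{-2}I+\Psi(n|_{E^c})$ and $M=\Psi(n|_E)$. The trace is $\int_E(\sigma^b_{n,\xs})^2dn\le\frac u4\int_Ew\,dn$, so $q(w')\le\int_Ew\,dn$. On $E^c$ we have $w'\le2w$. Thus $n|_{E^c}+q$ is feasible for $C^b_u(f)$ and costs at most $2n(w)$.

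\textbf{Part (iii).} Let $n$ be the counting measure of $T$ steps of maximum-variance sampling for the kernel $k+1$, and let $s_t$ be the posterior standard deviation after $t$ steps. We have $s^2\le2\log(1+s^2)$ for $s^2\le2$, and $\sum_t\log(1+s_{t-1}^2(x_t))\le2\gamma_T$ \cite{srinivas}. Hence $\max s_T^2\le4\gamma_T/T$.

A function $h$ that is admissible in \eqref{eq:sigma} has $\|h\|_{k+1}^2\le2b^2$. Therefore
\[
|h(x)|\le s_T(x)\big(\|h\|_{k+1}^2+n(h^2)\big)^{1/2}\le u/2,\qquad u:=4\sqrt{(2b^2+1)\gamma_T/T}.
\]
Apply Lemma~\ref{lem:replace} to $\Delta_f+u$ with $A=b^{-2}I$ and $M=\Psi(n)$. The trace is at most $Tu^2/4$, so $C^b_u(f)\le Tu$. \qed

\section{Proofs of Lem.~\ref{lem:matern} and Lem.~\ref{lem:label}}\label{app:matern}
\subsection{Facts about Mat\'ern Spaces}
The Mat\'ern RKHS on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}$ with an equivalent norm \cite[Ch.~10]{wendland}. Every element of the RKHS on a subset extends to $\mathbb R^d$ with the same norm. We use three consequences.
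\begin{enumerate}
\item[(M1)] For fixed $\phi\in H^{\nu+d/2}$ and $\rho\le1$, we have $\|\phi((\cdot-y)/\rho)\|_k=O(\rho^{-\nu})$.
\item[(M2)] For every $h$ and every cube $W$ of side $\rho$, some polynomial $P$ of degree at most $\lfloor\nu\rfloor$ has $\sup_W|h-P|=O(\rho^\nu\|h\|)$. If $\nu>1$, it also has $\sup_W|\nabla(h-P)|=O(\rho^{\nu-1}\|h\|)$.
\item[(M3)] For $|y|\le1$, we have $|h(x+y)+h(x-y)-2h(x)|=O\big(\|h\|\,|y|^{\nu\wedge2}\sqrt{\log(2/|y|)}\big)$.
\end{enumerate}
Fact (M1) is a change of variables in the Fourier transform. For (M2), take the Taylor polynomial of the part of $h$ with frequencies $|\omega|\le1/\rho$. By Cauchy--Schwarz, the squared error is at most a constant times
\[
\|h\|^2\int|\omega|^{-2\nu-d}\min\{1,\rho|\omega|\}^{2\lfloor\nu\rfloor+2}\,d\omega=O(\|h\|^2\rho^{2\nu}).
\]
The gradient is treated in the same way. For (M3), the corresponding integral is $\int(1+|\omega|)^{-2\nu-d}\min\{1,|y||\omega|\}^4d\omega$.

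Fix the smooth bump $\phi(x)=\exp(-|x|^2/(1-|x|^2))$ on the open unit ball, extended by zero. It has $\phi(0)=1$, and $\phi(x)\le1-|x|^2$ for $|x|\le1$. Fix also a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$.

\subsection{Proof of Lem.~\ref{lem:matern}}
\textbf{Upper bound.} Consider the levels $u=2^j\epsilon$ for $0\le j\le\lceil\log_2(2B/\epsilon)\rceil$. Cover $\{\Delta_f\le u\}$ by $O(\N_u)$ closed cubes of side $c_1u^{1/\nu}$. For each cube $W$, restrict the polynomials of degree at most $\lfloor\nu\rfloor$ to $W_u=W\cap\{\Delta_f\le u\}$. The resulting space has dimension $p=O(1)$.

Choose $y_1,\dots,y_p\in W_u$ to maximise the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, $|P(x)|\le\sum_i|P(y_i)|$ on $W_u$ for every such polynomial $P$. Put mass $(4p/u)^2$ on each $y_i$, and let $n$ be the sum of these masses over all cubes and levels.

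An admissible $h$ in \eqref{eq:sigma} has $|h(y_i)|\le u/(4p)$. By (M2), $|h|\le u/4+O(bc_1^\nu u)\le u/2$ on $W_u$, for small $c_1$. For any $x$, the least level $u\ge\Delta_f(x)$ has $u/2\le\Delta_f(x)+\epsilon$. Hence $n$ is feasible, and each level contributes $O(\N_u/u)$ to its cost.

\textbf{Lower bound.} Fix $u\in[\epsilon,4B]$ and put $\rho=c_2u^{1/\nu}$. By (M1) we can choose $c_2$ so that $h_y=3u\,\phi((\cdot-y)/\rho)$ has norm at most $b/2$ whenever $\rho\le1$. If $\rho>1$, then $\N_u=O(1)$, and $c\N_u/u\le1/\epsilon$ for small $c$.

Otherwise take a maximal $2\rho$-separated subset of $\{\Delta_f\le u\}$ that contains $\xs$. It has $N=\Omega(\N_u)$ points. For each of its points $y\ne\xs$, we have $h_y(\xs)=0$ and $h_y(y)\ge\frac32(\Delta_f(y)+u)$. By \eqref{eq:sigma}, any design feasible for $C_u^{b/2}(f)$ has $n(h_y^2)\ge\frac94-1>1$. The supports are disjoint, so $C_u^{b/2}(f)\ge(N-1)/(9u)$. Lemma~\ref{lem:prop}(ii) completes the proof. \qed

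\subsection{Proof of Lem.~\ref{lem:label}}
\textbf{Part (i).} Since $g$ is bounded, the logit of a clipped empirical frequency estimates $g(x)$ to accuracy $t\le1$ from $O(t^{-2}\log T)$ labels, with failure probability at most $T^{-2}$. The procedure below makes $O(\log T)$ such estimates, so with probability at least $1-1/T$ they all succeed.

The function $g$ is Lipschitz and grows quadratically around $x^g$. Hence a fixed grid and $O(\log T)$ labels locate $x^g$ to within any fixed distance $\rho_0$.

Now suppose that $\hat x\in[-\frac12,\frac12]^d$ and $|\hat x-x^g|\le\rho\le\rho_0$. Let $W$ be the cube with centre $\hat x$ and half-side $\tau$. Estimate $g$ to accuracy $\tau^\mu$ on a tensor grid of $(\lfloor\mu\rfloor+1)^d$ points of $W$, and let $\hat g$ be the polynomial interpolant. Interpolation reproduces the polynomial in (M2), so $\sup_W|\nabla(\hat g-g)|\le c_1\tau^{\mu-1}$ for a constant $c_1$.

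Choose $\tau$ by $c_1\tau^{\mu-1}=a\rho/2$. Since $\mu>2$, we have $\rho\le\tau\le\frac12$ when $\rho_0$ is small, so $x^g\in W\subset\X$. A minimiser $x'$ of $\hat g$ on $W$ satisfies
\[
a|x'-x^g|^2\le g(x')-g(x^g)\le\tfrac12a\rho\,|x'-x^g|.
\]
Projecting $x'$ onto $[-\frac12,\frac12]^d$ thus gives a point within $\rho/2$ of $x^g$.

This stage uses $O(\rho^{-2\mu/(\mu-1)}\log T)$ labels. The costs grow geometrically, so repeating the stage while labels remain ends at $\rho=O\big((\log T/Q)^{(\mu-1)/(2\mu)}\big)$. If $Q$ is too small for the initial grid, this bound is trivial. Finally add $|x^g-\xs|\le\zeta$.

\textbf{Part (ii).} If $r=\zeta$, take $g_y(x)=2a|x|^2$ for every $y$. Otherwise put $\tau=Q^{-1/(2\mu)}$, so that $r=\tau^{\mu-1}\le\tau$, and take
\[
g_y(x)=2a|x|^2-4a\langle y,x\rangle\chi(x/\tau).
\]
For $|y|\le c_0r$, the second term has RKHS norm $O(ac_0)$ by (M1), Hessian $O(ac_0)$, and supremum at most $8ac_0Q^{-1/2}$. For small $a$ and $c_0$, it follows that $\|g_y\|_{k_g}\le B_g$, that $\nabla^2g_y\succeq2aI$, and that the required bound on $\|g_y-g_{y'}\|_\infty$ holds. The gradient of $g_y$ vanishes at $y$, so Definition~\ref{def:help} holds with $x^g=y$. \qed

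\section{Proof of Thm.~\ref{thm:upper}}\label{app:upper}
Because of the rounding, only countably many design problems can occur, so all choices can be made measurably. Gaps are non-negative, so we may analyse the phases as if they were not cut off at time $T$. Put $w_\ell=\Delta_f+\epsilon_\ell$, and call $\hat w_\ell$ \emph{valid} if $w_\ell/2\le\hat w_\ell\le2w_\ell$. Validity implies $\Delta_f(z_\ell)\le\epsilon_\ell$, since $\hat w_\ell(z_\ell)=\epsilon_\ell$. The initial estimate is valid because $\Delta_f\le2B$.

\textbf{Validity persists.} Suppose $\hat w_\ell$ is valid. Except with probability $|\X_0|e^{-L}$, the error in Lemma~\ref{lem:est} is at most $\hat w_\ell/32\le w_{\ell+1}/8$ at every net point. Passing to the net and rounding each change a value by at most $\epsilon/36$. Since $\epsilon<2\epsilon_{\ell+1}$,
\[
|\hat f_\ell-f+f(z_\ell)|\le\frac{w_{\ell+1}+\epsilon/36}{8}+\frac{\epsilon}{18}\le\frac{w_{\ell+1}}4 .
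\]
It follows that $|\min\hat f_\ell-f(\xs)+f(z_\ell)|\le\epsilon_{\ell+1}/4$, and hence $|\hat w_{\ell+1}-w_{\ell+1}|\le w_{\ell+1}/2$. There are at most $\log_2(4B/\epsilon)\le2L$ phases. The probability that any estimate is invalid is at most $1/T$, and this event contributes at most $2B$ to the regret.

\textbf{Regret of the audit.} Condition on the history before phase $\ell$, with $\hat w_\ell$ valid. Put $p_\ell=\min\{T\epsilon_\ell,n_\ell(\hat w_\ell)\}$. Lemma~\ref{lem:prop}(i) with $\lambda=64$, followed by (ii), gives $n_\ell(\hat w_\ell)=O(C_u^{768B}(f))$ for all $u\le\epsilon_\ell$. This includes $u=\epsilon$. For $u>\epsilon_\ell$ we have $p_\ell\le Tu$. Therefore $p_\ell=O(\Pi)$.

If line~\ref{line:commit} applies, the remaining regret is at most $T\epsilon_\ell=p_\ell$. Otherwise each pair of evaluations has expected regret at most $n_\ell(w_\ell)/|n_\ell|\le4B$. The phase then has expected regret at most
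\[
J\big((16B^2+8)\,n_\ell(w_\ell)+4B\big)\le J\big((32B^2+16)p_\ell+4B\big).
\]
Summing over the phases gives $O(L^2(1+\Pi))$.

\textbf{Regret after the audit.} Suppose the final estimate is valid. Couple the adviser's run with a full run of length $T$, and let $Y=\sum_{j\le T}\Delta_f(x_j^\pi)$. This run is independent of the audit, and $\E Y=R_T^\pi(f)$.

The accepted proposals have total regret at most $\min\{Y,8T\epsilon\}$. If the adviser is dismissed, then $4T\epsilon<2Y+2T\epsilon$, so $Y>T\epsilon$, and the remaining rounds cost at most $T\epsilon$. In either case the total is at most $\min\{2Y,9T\epsilon\}$. Taking expectations proves the regret bound. The bound on $\Pi$ is Lemma~\ref{lem:prop}(iii). \qed

\section{Proofs of Thm.~\ref{thm:lower} and Cor.~\ref{cor:sep}}\label{app:lower}
\subsection{A Robust Policy Must Audit}
\begin{lemma}\label{lem:pair}
Fix a policy and an objective $\tilde f$ with minimiser $z$. Let $m=\E_{\tilde f}\sum_t\delta_{x_t}$, so that $R_T(\tilde f)=m(\Delta_{\tilde f})$. If $h(z)=0$ and $m(h^2)\le\frac14$, then
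\[
|h(x)|\le\Delta_{\tilde f}(x)+\frac{16}{T}\max_\pm R_T(\tilde f\pm h)\qquad\text{for all }x .
\]
\end{lemma}
\begin{proof}
Put $v=8\max_\pm R_T(\tilde f\pm h)/T$, and let $p$ be the empirical distribution of the evaluated points. By Markov's inequality, the event $p(\Delta_{\tilde f\pm h})\le v$ has probability at least $7/8$ under $\tilde f\pm h$.

By the chain rule, the Kullback--Leibler (KL) divergence from the law under $\tilde f$ to the law under $\tilde f\pm h$ is $m(h^2)/2\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Both events therefore have probability at least $5/8$ under $\tilde f$, and some $p$ satisfies both.

For this $p$ and every $x$, we have $p(\tilde f)\pm p(h)\le\tilde f(x)\pm h(x)+v$. Hence $|h(x)-p(h)|\le\Delta_{\tilde f}(x)+v$. Taking $x=z$ gives $|p(h)|\le v$, and the claim follows.
\end{proof}

\subsection{The Tilted Objective}
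Put $w=\Delta_f+\epsilon$, let $n$ attain $C=C^b_\epsilon(f)$, and let $A=A^b_{n,\xs}$. Define
\[
p_x=A^{-1/2}\psi_x,\qquad s_x=\sqrt{\epsilon^2+\|p_x\|_k^2}.
\]
Then $\|p_x\|_k\le w(x)$ and $s_x\le\sqrt2\,w(x)$. Let $z$ minimise $f(x)-\kappa s_x$, and set
\[
\tilde f(x)=f(x)-\kappa\langle p_x,p_z\rangle/s_z,\qquad\tilde\Delta=\Delta_{\tilde f}.
\]
Since $\|A^{-1/2}\|\le b$, we have $\|\tilde f-f\|\le\kappa b$. Also $|\tilde f-f|\le\kappa w$ and $\tilde f(\xs)=f(\xs)$, so $\min\tilde f\in[f(\xs)-\kappa\epsilon,f(\xs)]$. This gives
\begin{equation}\label{eq:close}
\Delta_f-\kappa w\le\tilde\Delta\le\Delta_f+2\kappa w .
\end{equation}
Comparing $z$ with $\xs$ gives $\Delta_f(z)\le\kappa(s_z-\epsilon)\le\kappa w(z)$. Hence $w(z)\le4\epsilon/3$ and $s_z\le5\epsilon/3$.

Let $\vartheta$ be the angle between the vectors $(\epsilon,p_x)$ and $(\epsilon,p_z)$, whose lengths are $s_x$ and $s_z$. By the choice of $z$,
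\[
\tilde f(x)-\tilde f(z)=f(x)-f(z)-\kappa(s_x\cos\vartheta-s_z)\ge\kappa s_x(1-\cos\vartheta)\ge\tfrac12\kappa s_x\sin^2\vartheta .
\]
In particular, $z$ minimises $\tilde f$. Moreover,
\[
s_x^2s_z^2\sin^2\vartheta=\epsilon^2\|p_x-p_z\|_k^2+\|p_x\|_k^2\|p_z\|_k^2-\langle p_x,p_z\rangle^2\ge\epsilon^2\|\psi^z_x\|^2_{A^{-1}} .
\]
Since $2s_xs_z^2/\epsilon^2\le8w(x)$, we obtain
\begin{equation}\label{eq:key}
\|\psi_x^z\|^2_{A^{-1}}\le\frac8\kappa\,w(x)\,\tilde\Delta(x).
\end{equation}

\subsection{From the Policy to a Cheap Design}
Fix the algorithm and the expert, and let $m$ be as in Lemma~\ref{lem:pair}. Suppose $h(z)=0$, $\|h\|\le66b$ and $m(h^2)\le\frac14$. By robustness, that lemma and \eqref{eq:close}, we have $|h|\le\tilde\Delta+16\epsilon\le\frac{33}2w$. Thus $\sigma^{132b}_{m,z}\le33w$.

Put $m'=132^2m$. By \eqref{eq:scale}, $\sigma^b_{m',z}\le w/4$. Since $\psi_x=\psi^z_x-\psi^z_{\xs}$,
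\begin{equation}\label{eq:half}
\|\psi_x\|_{(A^b_{m',z})^{-1}}\le w(x)/2 .
\end{equation}
Let $E=\{\Delta_f\le\epsilon\}$, and define
\[
A_0=b^{-2}I+\tfrac12\Psi(n)+\Psi_z(m'|_{E^c}),\qquad M=\Psi_z(m'|_E).
\]
Then $A_0+M\succeq A^b_{m',z}$, so Lemma~\ref{lem:replace} applies by \eqref{eq:half}. We also have $A_0\succeq A/2$, and $w\le2\epsilon$ on $E$. Hence \eqref{eq:key} gives
\[
\tr\big(M(A_0+M)^{-1}\big)\le2\int_E\|\psi_x^z\|_{A^{-1}}^2\,dm'\le\frac{32\epsilon}{\kappa}\,m'(\tilde\Delta).
\]
We obtain a design $q$ with $q(w)\le128\,m'(\tilde\Delta)/\kappa$ and $\|\psi_x\|_{(A_0+\Psi(q))^{-1}}\le w(x)$.

Since $\psi^z_x\otimes\psi^z_x\preceq2\psi_x\otimes\psi_x+2\psi_z\otimes\psi_z$, the design
\[
\tfrac12n+2m'|_{E^c}+2m'(E^c)\delta_z+q
\]
is feasible in \eqref{eq:C}. For $x\in E^c$ we have $w(z)\le w(x)\le4\tilde\Delta(x)$, by \eqref{eq:close}. So the two middle terms cost at most $16\,m'(\tilde\Delta)$. By the minimality of $C$,
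\[
C\le\frac C2+\Big(16+\frac{128}\kappa\Big)m'(\tilde\Delta)\le\frac C2+\frac{132^3}{\kappa}R_T(\tilde f).
\]
This proves Thm.~\ref{thm:lower}. \qed

\subsection{Proof of Cor.~\ref{cor:sep}}
For (i), apply Thm.~\ref{thm:upper} to an adviser whose regret on $\mathcal P$ is at most $V+1$. For $f'\in U_\epsilon(f)$, Lemma~\ref{lem:prop}(i) with $\hat w=\Delta_{f'}+\epsilon$ and $\lambda=1$ gives $C_\epsilon^{768B}(f')\le288\,C_\epsilon^{KB}(f)$.

For (ii), the worst-case regret is at least $V$ by definition. For $f\in\G$, apply Thm.~\ref{thm:lower} with $b=KB$ and $\kappa=1/(2K)$. Then $\tilde f\in U_\epsilon(f)$, and all the alternatives lie in $\F_{67KB}$. So the worst-case regret is also $\Omega(C)$. Average the two bounds. \qed

\section{Proof of Thm.~\ref{thm:main}}\label{app:main}
Put $\bar\eta=(r^d/T)^{\nu/(2\nu+d)}$. This is a weighted geometric mean of $r^\nu$ and $T^{-1/2}$, so it lies between them.

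\subsection{Upper Bounds}
\textbf{The adviser.} The adviser first computes $\hat x$ by Lemma~\ref{lem:label}(i). Failure of that step contributes $O(1)$ to the regret, so assume $|\hat x-\xs|\le\bar r$.

If $r^{\nu\wedge2}\le T^{-1/2}$, then $\eta=r^{\nu\wedge2}$, and the adviser always proposes $\hat x$. For $|y|\le\frac12$, we have $\Delta_f(\xs+y)\le f(\xs+y)+f(\xs-y)-2f(\xs)$. By (M3), the regret is $\tO(T\eta)$.

Otherwise $T^{-1/2}+\bar\eta\le2r^{\nu\wedge2}$, so the minimum $u$ of the first two terms in \eqref{eq:eta} is at most $2\eta$. The adviser runs the expert-free version of Alg.~\ref{alg} on $\{x\in\X:|x-\hat x|\le\bar r\}$, which contains $\xs$. On this domain, the growth condition gives
\[
\N_v=O\big(\min\{v^{-\beta},\,1+\bar r^dv^{-d/\nu}\}\big)\qquad(v\le4B).
\]
Hence $Z_u=\tO(Tu)$. By Lemma~\ref{lem:matern} and Thm.~\ref{thm:upper}, the regret is again $\tO(T\eta)$.

\textbf{Part (a).} Run Alg.~\ref{alg} on $\X$ with this adviser and $\epsilon=R/T$. By Lemma~\ref{lem:matern}, for $1/T\le u\le B$ the audit cost at tolerance $u$ is $\tO(u^{-1-\beta})$ on $\G_\alpha$ and $\tO(u^{-1-d/\nu})$ on $\F_B$. So $\Pi=\tO(\min\{(T/R)^{1+\beta},T^{(1+\beta)/(2+\beta)}\})$ on $\G_\alpha$, and $\Pi=\tO(R^\star)$ on $\F_B$. Thm.~\ref{thm:upper} gives all three claims.

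\textbf{Part (c).} Give a third of the evaluations to the adviser and a third to the expert-free version on $\X$. Draw one evaluated point uniformly from each run. Split the last third between these two points, and recommend the one with the smaller sample mean. Its expected gap exceeds the smaller of the two expected gaps by at most $O(T^{-1/2})$. Under the hypotheses of (c) we have $\eta\ge T^{-1/2}$, so the upper bounds follow.

\subsection{Two Families of Objectives}
The constructions follow \cite{shamir} and \cite{scarlett,sj}, respectively. The constants $c_1,c_2$ below are small, and $a$ is small in terms of them.

\textbf{Quadratics.} For $|\theta|\le\frac12$, let $f_\theta(x)=c_1|x-\theta e_1|^2$, where $e_1$ is the first coordinate vector. These functions lie in $\G_\alpha$, since $\alpha\ge2$ and $\X$ is bounded.

\textbf{Wells.} Suppose $\alpha>\nu$, so that $\beta>0$. Given a small $u>0$, put $\rho=(u/c_2)^{1/\nu}$, and take $\bar\rho$ with $\rho\le\bar\rho\le\min\{\frac12,u^{1/\alpha}\}$. Define
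\[
F(x)=c_1|x|^\alpha\big(1-\chi(x/\bar\rho)\big),
\]
with $F=0$ if $\alpha=\infty$. The function $|x|^\alpha\chi(x)$ has Fourier transform $O(|\omega|^{-\alpha-d})$, so it lies in $H^{\nu+d/2}$. By (M1), $\|F\|=O(c_1(1+\bar\rho^{\alpha-\nu}))\le B/2$.

Place $N=\Omega((\bar\rho/\rho)^d)$ disjoint open balls $W_i$, with radius $\rho$ and centres $y_i$, inside $\{|x|\le\bar\rho\}$. Let $\phi_i=\phi((\cdot-y_i)/\rho)$, so that $\|u\phi_i\|\le B/6$ for small $c_2$. Put $F_i=F-u\phi_i$.

We claim that $F_i$, and $F_1\pm2u\phi_i$ for $i\ne1$, lie in $\G_\alpha$. They have norm at most $B$, so only growth needs checking, and only for $\alpha<\infty$. Each is minimised at the centre $y$ of one of the balls. Inside that ball, the gap is at least $u|x-y|^2/\rho^2\ge|x-y|^\alpha$, because $\rho^\alpha\le u$. Outside it, the gap is at least $u+F(x)$. For $|x|\le2\bar\rho$ this is at least $3^{-\alpha}|x-y|^\alpha$, and for $|x|>2\bar\rho$ it is at least $c_1(2/3)^\alpha|x-y|^\alpha$. This proves the claim.

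\subsection{The Term $(T/R)^{1+\beta}$}
Suppose $\alpha\le\nu$. Run the algorithm on the quadratic $f_0$ with the helpful belief $2a|x|^2$. Let $h(x)=2c_1\theta\langle e_1,x\rangle$, where $c_1\theta^2=17R/T$. Up to additive constants, $f_0\pm h=f_{\mp\theta}\in\G_\alpha$. At $x=\theta e_1$ we have $|h|-\Delta_{f_0}=17R/T$, so Lemma~\ref{lem:pair} forces $m(h^2)>\frac14$. Since $h^2\le4c_1\theta^2\Delta_{f_0}$, it follows that $R_T(f_0)\ge T/(272R)$.

Suppose $\alpha>\nu$. Take wells with $u=17R/T$ and $\bar\rho=\min\{\frac12,u^{1/\alpha}\}$. For small $R/T$ we have $N\ge2$ and $N=\Omega(u^{-\beta})$. Run the algorithm on $F_1$ with the helpful belief $2a|x-y_1|^2$. For each $i\ne1$, Lemma~\ref{lem:pair} with $h=2u\phi_i$ forces $m(W_i)\ge1/(16u^2)$. The gap on $W_i$ equals $u$, so $R_T(F_1)\ge(N-1)/(16u)=\Omega((T/R)^{1+\beta})$.

\subsection{The Term $T\eta$ and Simple Regret}
The KL divergence between labels with logits $t$ and $t'$ is at most $(t-t')^2/8$. So for any two beliefs from Lemma~\ref{lem:label}(ii), the labels contribute at most $1/16$ to the divergence between two runs.

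\textbf{Quadratics.} Put $\eta_1=\min\{T^{-1/2},r^2\}$ and $\theta=c_3\sqrt{\eta_1}$, with $c_3\le c_0$ small. Compare the helpful pairs $(f_{\pm\theta},g_{\pm\theta e_1})$. We may assume $R_T(f_\theta)\le c_1T\theta^2$, since otherwise the regret is already $\Omega(T\eta_1)$. The evaluations then contribute at most
\[
8c_1^2\theta^2\sum_t\E|x_t|^2\le32c_1^2T\theta^4\le\tfrac1{16}
\]
to the divergence, so the two laws are within $1/4$ in total variation. Since $f_\theta+f_{-\theta}\ge2c_1\theta^2$, every sequence of evaluations has regret at least $c_1T\theta^2$ for one of the two objectives. Hence one of the pairs has expected regret at least $\frac38c_1T\theta^2=\Omega(T\eta_1)$.

\textbf{Wells.} Suppose $\alpha>\nu$, and put $\eta_2=\min\{T^{-1/(2+\beta)},\bar\eta,r^\nu\}$. Take $u=c_4\eta_2$ and $\bar\rho=\min\{c_0r,u^{1/\alpha}\}$. For small $c_4$, the ratio $\bar\rho/\rho$ is large, and
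\[
N=\Omega\big(\min\{u^{-\beta},r^du^{-d/\nu}\}\big)\ge16\max\{1,Tu^2\}.
\]
Run the algorithm on the reference pair $(F,g_0)$. Let $T_i$ count the evaluations in $W_i$, and let $\hat x$ be the recommendation. Some $i$ satisfies $\E T_i/T+\Prob(\hat x\in W_i)\le2/N$.

The divergence from the reference pair to the helpful pair $(F_i,g_{y_i})$ is at most $Tu^2/N+1/16\le1/8$. Under the reference pair, each of the events $\{T_i\ge T/2\}$ and $\{\hat x\in W_i\}$ has probability at most $1/4$. So under $(F_i,g_{y_i})$, each has probability at most $1/2$. Outside $W_i$ the gap of $F_i$ is at least $u$. Therefore the cumulative regret is at least $Tu/4$, and the simple regret is at least $u/2$.

\textbf{Comparison with $\eta$.} There are three cases.
\begin{itemize}
\item If $\alpha\le\nu$, then $\beta=0$ and $\nu\ge2$, so $\eta\le\eta_1$.
\item If $\alpha>\nu$ and $r^\nu\ge T^{-1/2}$, then $T^{-1/2}\le\bar\eta\le r^\nu$, so $\eta\le2\eta_2$. This case also gives the lower bound in (c).
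\item If $\alpha>\nu$ and $r^\nu<T^{-1/2}$, then $\eta\le\min\{2T^{-1/2},r^{\nu\wedge2}\}$. This is at most $2\eta_1$ when $\nu\ge2$, and at most $r^\nu=\eta_2$ when $\nu<2$.
\end{itemize}
In every case some helpful pair has regret $\Omega(T\eta)$. Together with the previous subsection, this proves (b). \qed

\end{document}
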